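\documentclass[10pt,journal,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\col}{\operatorname{col}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\rea}{\mathbb{R}}
\newcommand{\phil}{\phi^{\mathtt{L}}}
\newcommand{\be}{\mathbf{e}}

\begin{document}

\title{On Self-Tuning of [KKL+PEB] Observers: A Separation Principle Without Excitation and Its Converse}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Yi, Ortega and Zhang merged the Kazantzis-Kravaris-Luenberger and parameter estimation-based observers, and asked whether output feedback built on the result is self-tuning, that is, whether it can meet the control objective without identifying the parameter. We show that it can, with a suitable estimator. Consider a smooth, noise-free system that is linear up to input-output injection in left invertible coordinates, with a Lyapunov stable linear part. We construct one smooth, time-invariant, finite-dimensional observer that does not depend on the controller. If a globally stabilizing state feedback keeps solutions bounded under vanishing perturbations, then its certainty-equivalent version keeps all signals bounded and drives the input and the output to zero, globally. The state always converges if and only if the system is zero-state detectable. A tracking version also holds. No excitation, probing, identifiability or special form of the regression is required. Conversely, for every constant linear part that is not Lyapunov stable, we give an observable system that meets all the other assumptions and that no causal controller regulates globally. The boundedness condition on the feedback cannot be dropped either. The results concern convergence, not Lyapunov stability or rates.
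\end{abstract}

\section{Introduction and Problem Formulation}
\label{sec1}

This paper deals with observer-based control of the system\footnote{Unless stated otherwise, the mappings that define plants, feedbacks and observers are $C^\infty$. We write $|\cdot|$ for the Euclidean norm (Frobenius norm for matrices) and $\nabla:=(\partial/\partial x)^\top$.}
\begin{equation}
\label{sys}
\dot x=f(x,u),\qquad y=h(x),
\end{equation}
with state $x\in\rea^n$, input $u\in\rea^m$ and measured output $y\in\rea^p$. Suppose that a state feedback $u=k(x,r)$, where $r$ is a reference signal, achieves some control objective. We look for an observer
\begin{equation}
\label{dynobs}
\dot\chi=\mathcal F(\chi,y,u),\qquad \hat x=\mathcal H(\chi,y),
\end{equation}
designed {\em without knowledge of} $k$, such that the certainty-equivalent control
\begin{equation}
\label{ce}
u=k(\hat x,r)
\end{equation}
achieves the objective too. The usual route is to prove $\hat x-x\to0$. This calls for an exciting input, which a feedback loop has no reason to produce.

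The [KKL+PEB] observer of Yi, Ortega and Zhang \cite{YOZ} joins the Kazantzis-Kravaris-Luenberger (KKL) observer \cite{KK,AP} with the parameter estimation-based observer (PEBO) \cite{PEBO}. It reduces state observation to the estimation of a constant $\theta$ in a nonlinear regression, and it assumes that a consistent estimator is available. The conclusions of \cite{YOZ} ask whether the resulting controller is {\em self-tuning}: can it reach its objective although the estimate of $\theta$ does not converge to $\theta$? Three lines of work are close to this question.
\begin{itemize}
\item {\em Separation principles.} The semiglobal result of \cite{TP} requires observability for all inputs. When singular inputs exist, \cite{Coron,ST,ABGSS} still assume some form of observability, and obtain information through time-varying or sampled modifications of the feedback. For dissipative state-affine systems with {\em linear} output, conditions at the target suffice \cite{GK,SBASG}. Some nonlinear outputs are treated semiglobally in \cite{BGSS}, with a perturbed feedback and an embedding that may be infinite-dimensional.
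\item {\em Adaptive control without excitation.} The role of detectability in certainty equivalence is explained in \cite{HM}. Regulation without identification is obtained in \cite{KKK} for measured state and linear parameterization. Nonlinear parameterizations are allowed in \cite{HLDY}, which follows a model consistent with all stored data, in discrete time and with measured state.
\item {\em Estimators for nonlinear regressions.} The exploratory observer of \cite{TSNL} reconstructs states and parameters under persistent excitation. The recent existence theory for PEBO \cite{YFO} assumes distinguishability and identifies $\theta$ by batch optimization.
\end{itemize}

To the best of our knowledge, the question of \cite{YOZ} has remained open. Our contributions are the following.
\begin{itemize}
\item[(C1)] For every system that satisfies the structural assumption of \cite{YOZ}, we construct a smooth observer \eqref{dynobs} whose estimate behaves asymptotically like {\em some} plant trajectory with the measured output. Neither excitation nor identifiability is assumed (Proposition \ref{pro2}).
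\item[(C2)] We prove that this observer is globally self-tuning for every feedback that keeps solutions bounded under vanishing perturbations (Proposition \ref{pro3}). The latter condition is not needed if the plant state is known to be bounded, but it cannot be dropped in general (Proposition \ref{pro5}).
\item[(C3)] We determine the constant matrices $\Lambda$ in the observer equation for which this separation principle holds for all systems. They are exactly those with $e^{\Lambda t}$ bounded on $t\ge0$. For any other $\Lambda$ it fails even if all causal controllers are allowed (Corollary \ref{cor1}).
\end{itemize}
Thus the matrices considered in \cite{YOZ}, which have a Hurwitz block and a neutrally stable block, form the largest class for which self-tuning can be guaranteed.

Section \ref{sec2} collects the assumptions and an auxiliary search law. The observer is built in Section \ref{sec3}. Section \ref{sec4} contains the separation principle and its converse. Examples follow in Section \ref{sec5}, and open questions in Section \ref{sec6}.

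\section{Preliminaries}
\label{sec2}

\subsection{The [KKL+PEB] structure}

We impose two assumptions on the plant.
\begin{itemize}
\item[\bf A1] There are mappings $\phi:\rea^n\to\rea^q$, $\phil:\rea^q\times\rea^p\to\rea^n$, $\Lambda:\rea^p\times\rea^m\to\rea^{q\times q}$ and $B:\rea^p\times\rea^m\to\rea^q$ such that
\begin{equation}
\label{pde}
\nabla\phi^\top(x)f(x,u)=\Lambda(h(x),u)\phi(x)+B(h(x),u),\qquad \phil(\phi(x),h(x))=x .
\end{equation}
\item[\bf A2] $\Lambda$ is bounded, and $P\Lambda(y,u)+\Lambda^\top(y,u)P\le0$ for some constant matrix $P=P^\top>0$ and all $(y,u)$.
\end{itemize}
For constant $\Lambda$, {\bf A2} is equivalent to boundedness of $e^{\Lambda t}$ on $t\ge0$. It holds for the matrices $\Lambda=\diag(\Lambda_L,0)$, with $\Lambda_L$ Hurwitz, of \cite{YOZ}.

As in \cite{GPEBO}, we use the dynamic extension
\begin{equation}
\label{ext}
\dot\xi=\Lambda(y,u)\xi+B(y,u),\qquad \dot\Phi=\Lambda(y,u)\Phi,
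\end{equation}
with $\Phi(0)\in\rea^{q\times q}$ invertible. By \eqref{pde},
\begin{equation}
\label{key}
\phi(x)=\xi+\Phi\theta,\qquad \theta:=\Phi^{-1}(0)\big[\phi(x(0))-\xi(0)\big].
\end{equation}
By {\bf A2}, $\Phi^\top P\Phi$ is nonincreasing, so $\Phi$ is bounded. Put
$$
\Psi(x):=\col(\phi(x),h(x)),\qquad F(x,u):=\nabla\Psi^\top(x)f(x,u).
$$
For $(z,y)\in\rea^q\times\rea^p$ and $\bar x:=\phil(z,y)$, define
\begin{align*}
G(z,y,u)&:=\nabla h^\top(\bar x)f(\bar x,u),\\
R_1(z,y)&:=\Psi(\bar x)-\col(z,y),\\
R_2(z,y,u)&:=\nabla\phi^\top(\bar x)f(\bar x,u)-\Lambda(y,u)z-B(y,u),
\end{align*}
and $R:=\col(R_1,R_2)$. Then $\theta$ satisfies the regression
\begin{equation}
\label{reg}
\dot y=G(\xi+\Phi\theta,y,u),\qquad 0=R(\xi+\Phi\theta,y,u).
\end{equation}
Nothing beyond smoothness is assumed about its dependence on $\theta$, and $\dot y$ is not measured.

\subsection{The state feedback}

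The reference $r$ is uniformly continuous and takes values in a compact set $\mathcal R$. Reference models and controller dynamics may be appended to \eqref{sys} as measured states. The objective is described by a closed set $\mathcal A\subset\rea^n$.
\begin{itemize}
\item[\bf A3] For each continuous $r:\rea\to\mathcal R$, every bounded solution $x:\rea\to\rea^n$ of $\dot x=f(x,k(x,r))$ lies in $\mathcal A$.
\end{itemize}
If $k=k(x)$ makes the origin globally asymptotically stable, then {\bf A3} holds with $\mathcal A=\{0\}$, because attraction is uniform on compact sets.

Let $\mathcal I$ be the set of indices $i\le q$ for which the $i$-th rows of $\Lambda$ and $B$ vanish identically. These coordinates of $\phi$ are unknown constants of the plant.
\begin{itemize}
\item[\bf A4] Let $0<T\le\infty$. Let $\hat x:[0,T)\to\rea^n$ and $r:[0,T)\to\mathcal R$ be measurable, and let $w:[0,T)\to\rea^{q+p}$ be locally absolutely continuous, with $w_i$ constant for $i\in\mathcal I$. If
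\begin{equation}
\label{pert}
w=\Psi(\hat x)+d_1,\qquad \dot w=F(\hat x,k(\hat x,r))+d_2
\end{equation}
almost everywhere, where $d_1(t),d_2(t)\to0$ as $t\to T$, then $w$ is bounded.
\end{itemize}
In words, the state-feedback loop, written in the coordinates $\Psi$, cannot be made to diverge by perturbations that tend to zero.

\subsection{An auxiliary search law}

Let $\sigma(a):=e^{-1/a}$ for $a>0$ and $\sigma(a):=0$ otherwise. Note that $\sigma(a)\le\min\{1,a\}$ for $a\ge0$. Let $b:\rea\to[0,1]$ be smooth, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$.

Given $N\ge1$, fix a curve $\gamma:\rea\to\rea^N$, not smooth in general, such that
\begin{equation}
\label{peano}
|\gamma(s)-\gamma(\bar s)|\le|s-\bar s|^{1/N},\qquad \gamma([s,\infty))=\rea^N\qquad\text{for all }s,\bar s.
\end{equation}
To obtain it, recall that a cube in $\rea^N$ is the image of $[0,1]$ under a $1/N$-H\"older map \cite{Milne}. For each $j\ge1$, take a $1/N$-H\"older loop based at $0$ that covers $[-j,j]^N$. Run it over an interval of length at least one, slowly enough that its H\"older constant is at most $1/2$. Concatenate the loops and set $\gamma(s)=0$ for $s\le0$.

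With $\varphi$ a smooth probability density supported in $[-1,1]$, let
$$
\Gamma(s,\epsilon):=\int\gamma(s-\epsilon^N\nu)\varphi(\nu)\,d\nu,\qquad\text{so that}\quad|\Gamma(s,\epsilon)-\gamma(s)|\le\epsilon .
$$
For $(\vartheta,s,a)\in\rea^N\times\rea\times\rea$, put $\epsilon:=\sigma(a)/(1+s^2)\in[0,1]$ and
\begin{equation}
\label{M}
M_1(\vartheta,s,a):=\sigma(\epsilon)\big[\Gamma(s,\epsilon)-\vartheta\big],\qquad
M_2(\vartheta,s,a):=\sigma(\epsilon)\,b\!\left(\frac{|\Gamma(s,\epsilon)-\vartheta|^2}{9\epsilon^2}\right),
\end{equation}
both being zero if $\epsilon=0$. These mappings are $C^\infty$. Indeed, $\Gamma$ is smooth for $\epsilon>0$. On bounded sets, each derivative of the factors that multiply $\sigma(\epsilon)$ is bounded by a power of $1/\epsilon$, whereas $\sigma$ is flat at zero.

\begin{proposition}
\label{pro1}\rm
Let $a$ be continuous on $[0,\tau_*)$, $\tau_*\le\infty$, and let
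$$
\vartheta'=M_1(\vartheta,s,a),\qquad s'=M_2(\vartheta,s,a),
$$
where $(\cdot)':=d/d\tau$. Suppose that, for some $\vartheta_*\in\rea^N$ and $L>0$,
\begin{equation}
\label{lip}
\sigma(a(\tau))\le L|\vartheta(\tau)-\vartheta_*|,\qquad 0\le\tau<\tau_* .
\end{equation}
Then $(\vartheta,s)$ has a finite limit as $\tau\to\tau_*$, and the set $\{\tau:a(\tau)>\delta\}$ has finite measure for each $\delta>0$.
\end{proposition}

\begin{proof}
By \eqref{peano} there is $s_*>s(0)$ with $\gamma(s_*)=\vartheta_*$ and $1+s_*^2\ge6L$. For $\epsilon_*:=\sigma(a)/(1+s_*^2)$, inequality \eqref{lip} gives $|\vartheta-\vartheta_*|\ge6\epsilon_*$, hence $|\Gamma(s_*,\epsilon_*)-\vartheta|\ge5\epsilon_*$. Therefore $M_2(\vartheta(\tau),s_*,a(\tau))=0$ for all $\tau$. The constant $s_*$ thus solves the scalar equation for $s$, with $\vartheta$ and $a$ regarded as given signals, and uniqueness yields $s<s_*$. Since $s'\ge0$, $s$ has a limit $s_\infty$. Then $\Gamma(s,\epsilon)$ is bounded, and so is $\vartheta$.

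As $s$ is bounded, $\epsilon$ is bounded away from zero on $\{a>\delta\}$. It is therefore enough to prove that $\vartheta$ converges and that $\{\epsilon\ge3\delta\}$ has finite measure for each $\delta>0$. Both are clear if $\int\sigma(\epsilon)d\tau<\infty$, so assume that this integral diverges.

Fix $\delta>0$ and consider only times so late that $|\gamma(s)-\gamma(s_\infty)|\le\delta$. Define
$$
D:=|\vartheta-\gamma(s_\infty)|,\qquad W:=\max\{D-4\delta,0\},\qquad S_1:=\{|\Gamma-\vartheta|\le3\epsilon\},\qquad S_2:=\{D>4\delta\}\setminus S_1 .
$$
The following estimates hold almost everywhere. On $S_1$ we have $s'=\sigma(\epsilon)$ and $W'\le|\vartheta'|\le3s'$. Outside $S_1$ we have $3\epsilon<\epsilon+\delta+D$, that is, $\epsilon<(D+\delta)/2$. Consequently, on $S_2$,
$$
W'\le\sigma(\epsilon)(\epsilon+\delta-D)\le-\tfrac{\delta}{2}\,\sigma(\epsilon).
$$
Outside $S_1\cup S_2$ we have $W=0$, $W'=0$ and $\epsilon<3\delta$.

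It follows that $W-3s$ is nonincreasing, that $W$ has a limit, and that $\int_{S_1\cup S_2}\sigma(\epsilon)d\tau<\infty$. The last fact shows that $\{\epsilon\ge3\delta\}$ has finite measure. It also shows that there are arbitrarily late times outside $S_1\cup S_2$, so the limit of $W$ is zero. Since $\delta$ is arbitrary, $\vartheta\to\gamma(s_\infty)$.
\end{proof}

\subsection{Remarks}

\noindent{\bf R1}\quad Searching along a dense curve with a monotone, error-driven parameter goes back to M{\aa}rtensson \cite{Mart}; see also \cite{Ilch,TSNL}. Space-filling curves are a standard tool in global optimization \cite{SS}. We need a curve that is onto, because the admissible parameters may form a single point and no residual error is tolerated.\\

\noindent{\bf R2}\quad If $\Psi$ is a change of coordinates, {\bf A4} follows from input-to-state stability of the loop with respect to $(d_1,d_2)$. It also holds if $\phi(x)=x$ and $f_k(x):=f(x,k(x))$ is globally Lipschitz and globally exponentially stable. In that case the first block $w_z$ of $w$ satisfies $\dot w_z=f_k(w_z)+o(1)$, so $w_z$, and with it $\hat x$ and $w$, is bounded near $T$. Sensitivity of global stabilizers to small measurement errors is a known phenomenon \cite{Freeman}.

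\section{A Self-Tuning [KKL+PEB] Observer}
\label{sec3}

The design aims at convergence of $\hat\theta$ to {\em some} limit $\theta_\infty$, with vanishing prediction errors. By {\bf A2}, the state estimate then differs by a vanishing term from the one generated by $\theta_\infty$, and the controller effectively acts on that fictitious state. There are two obstacles. First, $\dot y$ must be filtered, and the filter remembers discarded values of $\hat\theta$. Second, the errors must be normalized because the signals are not known to be bounded, yet a proof of boundedness needs the errors to be small {\em before} normalization. The states $\rho$ and $\ell$ below remove the first and the second obstacle, respectively.

\subsection{Main result}

Take $N=q+1$ in \eqref{M} and write $\vartheta=\col(\hat\theta,\hat c)\in\rea^q\times\rea$. The state estimate is
\begin{equation}
\label{hatx}
\hat z:=\xi+\Phi\hat\theta,\qquad \hat x:=\phil(\hat z,y).
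\end{equation}
Let $\hat G$ and $\hat R=\col(\hat R_1,\hat R_2)$ denote $G$ and $R$ evaluated at $(\hat z,y,u)$. Regard
$$
\mathcal G:=\col\big(\hat G,\ \hat R,\ \Lambda(y,u)\hat z+B(y,u)\big)
$$
as a function of $\eta:=(\xi,\Phi,\hat\theta,y,u)$. Choose a smooth nondecreasing $\mu:\rea\to[1,\infty)$ with $|\mathcal G(\eta)|+|\nabla\mathcal G(\eta)|\le\mu(|\eta|^2)$ for all $\eta$. Define the signals
\begin{equation}
\label{signals}
\begin{aligned}
\kappa&:=\mu(2|\eta|^2), &\qquad \be&=\col(\be_1,\be_2):=\col\big(\ell\,(y-\hat y),\ \hat R/\kappa\big),\\
\omega&:=1-b(\kappa^4|\be|^2), & a&:=|\be|^2-\hat c\rho .
\end{aligned}
\end{equation}
The observer consists of \eqref{ext}, \eqref{hatx} and
\begin{equation}
\label{obs}
\begin{aligned}
\dot{\hat y}&=\hat G+(1+\omega)\kappa\,\be_1, &\qquad \dot\ell&=\ell^2\kappa\,\omega,\\
\dot\vartheta&=\ell\kappa\,M_1(\vartheta,s,a), & \dot s&=\ell\kappa\,M_2(\vartheta,s,a),\\
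\dot\rho&=\ell\kappa\big(-\rho+|M_1(\vartheta,s,a)|^2\big).
\end{aligned}
\end{equation}
It is smooth and time-invariant, with state $\chi=(\xi,\Phi,\hat y,\ell,\vartheta,s,\rho)$ of dimension $q^2+2q+p+4$. Throughout, its initial condition is arbitrary subject to
\begin{equation}
\label{init}
\det\Phi(0)\ne0,\qquad \ell(0)>0,\qquad\rho(0)>0 .
\end{equation}

\begin{proposition}
\label{pro2}\rm
Let \eqref{sys} satisfy {\bf A1} and {\bf A2}. Consider a solution of the plant and the observer on $[0,T)$, $T\le\infty$, with any continuous input.
\begin{itemize}
\item[(i)] $\hat\theta$ has a limit $\theta_\infty$ as $t\to T$.
\item[(ii)] There are a set $E\subset[0,T)$ of finite measure and a locally Lipschitz curve $w:[0,T)\to\rea^{q+p}$ with the following properties. The difference $w-\Psi(x)$ is bounded, $w_i$ is constant for $i\in\mathcal I$, and $\dot w=0$ almost everywhere on $E$. Almost everywhere outside $E$,
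\begin{equation}
\label{shadow}
w=\Psi(\hat x)+d_1,\qquad\dot w=F(\hat x,u)+d_2,\qquad\text{where } d_1(t),d_2(t)\to0\text{ as }t\to T.
\end{equation}
\item[(iii)] If $x$ and $u$ are bounded, then $\chi$ is bounded.
\item[(iv)] Suppose that $T=\infty$, that $x$ and $u$ are bounded, and that $u$ is uniformly continuous. Then every sequence $t_j\to\infty$ has a subsequence along which $(x,\hat x,u)(t_j+\cdot)$ converges locally uniformly to some $(x^\circ,\hat x^\circ,u^\circ)$. Both $x^\circ$ and $\hat x^\circ$ solve \eqref{sys} on $\rea$ with input $u^\circ$, and $h(x^\circ)=h(\hat x^\circ)$. If $x^\circ=\hat x^\circ$ for one such limit, then $\hat x-x\to0$.
\end{itemize}
\end{proposition}

\begin{proof}
{\bf 1)} {\em Convergence of the estimator.} Let $\bar\eta$ be obtained from $\eta$ by replacing $\hat\theta$ with a vector $\bar\theta$ such that $|\bar\theta|^2\le|\hat\theta|^2+c^2$. Since $\mu\ge1$ is nondecreasing,
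\begin{equation}
\label{dom}
|\mathcal G(\bar\eta)|+|\nabla\mathcal G(\bar\eta)|\le\mu(|\eta|^2+c^2)\le\mu(2c^2)\,\kappa .
\end{equation}
Apply this on the segment from $\hat\theta$ to $\theta$ and use \eqref{reg}. With $\tilde\theta:=\hat\theta-\theta$ and $L_0:=\mu(2|\theta|^2)$ we get
\begin{equation}
\label{errb}
|\dot y-\hat G|\le L_0\kappa|\tilde\theta|,\qquad|\be_2|\le L_0|\tilde\theta| .
\end{equation}

The gain $\ell$ is nondecreasing, so $\tau:=\int_0^t\ell\kappa\,dt$ is a new time variable, ranging over some $[0,\tau_*)$. In this time $(\vartheta,s)$ obeys the equations of Proposition \ref{pro1}. The terms containing $\omega$ cancel in $\dot\be_1$, and
\begin{equation}
\label{fast}
\be_1'=-\be_1+(\dot y-\hat G)/\kappa,\qquad\rho'=-\rho+|\vartheta'|^2 .
\end{equation}
Integrate the first equation. Use \eqref{errb} and $|\tilde\theta(\nu)|\le|\tilde\theta(\tau)|+\int_\nu^\tau|\vartheta'|$, and exchange the order of integration:
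$$
|\be_1(\tau)|\le e^{-\tau}|\be_1(0)|+L_0|\tilde\theta(\tau)|+L_0\int_0^\tau e^{-(\tau-\nu)}|\vartheta'(\nu)|\,d\nu .
$$
By the second equation in \eqref{fast} and the Cauchy-Schwarz inequality, the integral is at most $\sqrt{\rho(\tau)}$. Also $e^{-\tau}\le\sqrt{\rho(\tau)/\rho(0)}$. Hence there is a constant $c_*$ such that
\begin{equation}
\label{aug}
|\be|^2\le8L_0^2|\tilde\theta|^2+c_*\rho .
\end{equation}
Put $\vartheta_*:=\col(\theta,c_*+1)$. If $|\vartheta-\vartheta_*|\le1$, then $\hat c\ge c_*$, and \eqref{aug} gives $a\le8L_0^2|\vartheta-\vartheta_*|$. Otherwise $\sigma(a)\le1<|\vartheta-\vartheta_*|$. Thus \eqref{lip} holds with $L=8L_0^2$, and Proposition \ref{pro1} proves (i). It also follows that $\vartheta$, $s$ and $\vartheta'$ are bounded. By \eqref{fast} and \eqref{aug}, so are $\rho$ and $\be$.

{\bf 2)} {\em The prediction errors.} We claim that
\begin{equation}
\label{meas}
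\{\tau:|\be|>\delta\}\ \text{has finite measure for each }\delta>0 .
\end{equation}
This is trivial if $\tau_*<\infty$, so let $\tau_*=\infty$. The bounded signal $|\vartheta'|$ is at most a constant times $\max\{a,0\}$. By Proposition \ref{pro1}, it exceeds any positive level only on a set of finite measure. Hence $\rho\to0$, and \eqref{meas} follows from $|\be|^2=a+\hat c\rho$.

Return to the time $t$. From $\kappa\,dt=d\tau/\ell$, \eqref{meas} and the equation for $\ell$,
$$
\int_{\{|\be|>\delta\}}\kappa\,dt<\infty,\qquad\int_0^T\kappa\,\omega\,dt=\int_0^T\frac{\dot\ell}{\ell^2}\,dt\le\frac1{\ell(0)} .
$$
If $\omega<1$, then $\kappa^4|\be|^2<2$, and so $(\kappa|\be|)^2\le2|\be|$. Thus $\kappa|\be|>\delta$ implies that $\omega=1$ or $|\be|>\delta^2/2$. We conclude that
$$
\int_{\{\kappa|\be|>\delta\}}\kappa\,dt<\infty\qquad\text{for each }\delta>0 .
$$
Choose $T_j\uparrow T$ such that the integral of $\kappa$ over $E_j:=\{t\ge T_j:\kappa|\be|>1/j\}$ is at most $2^{-j}$, and let $E:=\bigcup_jE_j$. Then
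\begin{equation}
\label{E}
\int_E\kappa\,dt<\infty,\qquad\kappa|\be|\to0\quad\text{as }t\to T,\ t\notin E .
\end{equation}
Since $\kappa\ge1$, the measure of $E$ is finite.

{\bf 3)} {\em The curve $w$.} Let $\bar w:=\col(\xi+\Phi\theta_\infty,\hat y)$. By \eqref{dom} and the boundedness of $\be_1$, $|\dot{\bar w}|$ is at most a constant times $\kappa$. In view of \eqref{E} we may define
$$
w(t):=\bar w(t)+\int_{E\cap[t,T)}\dot{\bar w}(\nu)\,d\nu .
$$
Then $w-\bar w\to0$. Almost everywhere, $\dot w=0$ on $E$ and $\dot w=\dot{\bar w}$ outside $E$. For $i\in\mathcal I$ we have $\dot{\bar w}_i=0$, so $w_i$ is constant. The definitions give
\begin{align*}
\bar w-\Psi(x)&=\col\big(\Phi(\theta_\infty-\theta),\ -\be_1/\ell\big),\\
\bar w-\Psi(\hat x)&=\col\big(\Phi(\theta_\infty-\hat\theta),\ -\be_1/\ell\big)-\hat R_1,\\
\dot{\bar w}-F(\hat x,u)&=\col\big(\Lambda\Phi(\theta_\infty-\hat\theta)-\hat R_2,\ (1+\omega)\kappa\,\be_1\big).
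\end{align*}
Recall that $\Lambda$ and $\Phi$ are bounded and that $\hat R=\kappa\be_2$. The first expression is bounded. The other two tend to zero outside $E$, by (i) and \eqref{E}. This proves (ii).

{\bf 4)} {\em Boundedness.} If $x$ and $u$ are bounded, then so is $\xi$, by \eqref{key}. Hence $\kappa\le\bar\kappa$ for some constant $\bar\kappa$, and $\omega=0$ whenever $|\be|\le\bar\kappa^{-2}$. By \eqref{meas},
$$
\ln\frac{\ell(t)}{\ell(0)}\le\int_0^{\tau_*}\omega\,d\tau<\infty .
$$
Finally, $\hat y=y-\be_1/\ell$ is bounded. This proves (iii).

{\bf 5)} {\em Limit trajectories.} Under the hypotheses of (iv), $\dot x$ and $\dot\chi$ are bounded. So $x$, $\hat x$, $\hat R_1$ and $w$ are Lipschitz in time, and the Arzel\`a-Ascoli theorem provides the subsequence. Clearly $x^\circ$ solves \eqref{sys}.

A Lipschitz signal that tends to zero outside a set of finite measure tends to zero. Thus $w-\Psi(\hat x)\to0$ and $\hat R_1\to0$. The latter gives $h(\hat x^\circ)=h(x^\circ)$. The signal $\dot w-F(\hat x,u)$ is bounded and tends to zero outside $E$, so its integral over any interval of fixed length around $t_j$ tends to zero. Passing to the limit,
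$$
\tfrac{d}{dt}\Psi(\hat x^\circ)=\nabla\Psi^\top(\hat x^\circ)f(\hat x^\circ,u^\circ).
$$
Since $\phil\circ\Psi$ is the identity, the chain rule yields $\frac{d}{dt}\hat x^\circ=f(\hat x^\circ,u^\circ)$.

If $\hat x^\circ=x^\circ$, then $\hat R_1\to0$ and \eqref{key} give $\Phi(t_j)(\theta_\infty-\theta)\to0$. As $\Phi^\top P\Phi$ is nonincreasing, $\Phi(t)(\theta_\infty-\theta)\to0$. Therefore $\hat z-\phi(x)\to0$ and $\hat x-x\to0$.
\end{proof}

\subsection{Remarks}

\noindent{\bf R3}\quad For $\Lambda=\diag(\Lambda_L,0)$ and $\Phi(0)=I$, the estimate $\hat z$ has the form used in \cite{YOZ}, plus an exponentially decaying correction of the KKL part. The essential change is the estimator \eqref{obs}. The last claim of (iv) shows that it recovers the true state as soon as one limit input distinguishes bounded solutions.\\

\noindent{\bf R4}\quad The term $\hat c\rho$ plays the role of the error augmentation in \cite{Mono}: it discounts the part of the filtered error caused by the motion of $\hat\theta$. The limit argument in step 5) is that of asymptotic pseudotrajectories \cite{BH}. Claims (i) and (ii) hold even if the plant diverges or escapes in finite time, which is what makes the next result global.

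\section{A Separation Principle and Its Converse}
\label{sec4}

\subsection{Certainty-equivalent control}

When $f(0,0)=0$ and $h(0)=0$, the system is called {\em zero-state detectable} if every solution on $[0,\infty)$ with $u\equiv0$ and $y\equiv0$ tends to the origin. We call $k(x)$ an {\em admissible stabilizer} if $k(0)=0$, the origin of $\dot x=f(x,k(x))$ is globally asymptotically stable, and {\bf A4} holds.

\begin{proposition}
\label{pro3}\rm
Let \eqref{sys} satisfy {\bf A1} and {\bf A2}, and let $k$ satisfy {\bf A3}. Close the loop with \eqref{ce} and the observer of Section \ref{sec3}, with any $x(0)$ and any $\chi(0)$ satisfying \eqref{init}.
\begin{itemize}
\item[(i)] Every maximal solution along which $x$ is bounded is defined on $[0,\infty)$, has $\chi$ and $u$ bounded, and satisfies
$$
\dist(\hat x,\mathcal A)\to0,\qquad y-h(\hat x)\to0,\qquad\dist(y,h(\mathcal A))\to0 .
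$$
\item[(ii)] If {\bf A4} holds, then $x$ is bounded along every maximal solution.
\item[(iii)] Let $f(0,0)=0$, $h(0)=0$, and let $k$ be an admissible stabilizer. Then $u\to0$ and $y\to0$ along every solution. Moreover, $x\to0$ along every solution if and only if \eqref{sys} is zero-state detectable.
\end{itemize}
\end{proposition}

\begin{proof}
(i) If $x$ is bounded, so are $\hat z=\phi(x)+\Phi\tilde\theta$, $\hat x$ and $u$. By Proposition \ref{pro2}(iii), $\chi$ is bounded, and the solution exists for all $t\ge0$. Then $\hat x$ is Lipschitz in time and $u$ is uniformly continuous.

Given $t_j\to\infty$, take a subsequence as in Proposition \ref{pro2}(iv) along which $r(t_j+\cdot)$ also converges locally uniformly, to $r^\circ$. Then $u^\circ=k(\hat x^\circ,r^\circ)$, so $\hat x^\circ$ is a bounded solution on $\rea$ of the state-feedback loop. By {\bf A3}, $\hat x(t_j)\to\hat x^\circ(0)\in\mathcal A$, and $y(t_j)\to h(\hat x^\circ(0))$. Since the sequence was arbitrary, the three limits follow.

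(ii) Let $[0,T)$ be the maximal interval, and take $E$ and $w$ from Proposition \ref{pro2}(ii). We delete $E$ from the time axis. Let $\varsigma(t)$ be the measure of $[0,t]\setminus E$, and $\bar T:=\lim_{t\to T}\varsigma(t)$. If $\varsigma$ is eventually constant, so is $w$, which is then bounded.

Otherwise, put $\pi(\nu):=\min\{t:\varsigma(t)=\nu\}$ for $0\le\nu<\bar T$. The map $\pi$ carries Lebesgue measure on $[0,\bar T)$ to Lebesgue measure on $[0,T)\setminus E$, and $\pi(\nu)\to T$ as $\nu\to\bar T$. Since $\dot w=0$ almost everywhere on $E$, the curve $w\circ\pi$ has the same range as $w$, and
$$
w(\pi(\nu))=w(0)+\int_0^\nu\dot w(\pi(\bar\nu))\,d\bar\nu .
$$
By \eqref{shadow} and \eqref{ce}, the triple $(w,\hat x,r)\circ\pi$ satisfies \eqref{pert} on $[0,\bar T)$. So $w$ is bounded by {\bf A4}. In both cases $\Psi(x)$ is bounded, and hence so is $x=\phil(\Psi(x))$.

(iii) The first claim follows from (i) and (ii) with $\mathcal A=\{0\}$. Every limit $x^\circ$ is then a bounded solution on $\rea$ with zero input and output. By \eqref{pde}, $\zeta:=\phi(x^\circ)-\phi(0)$ solves $\dot\zeta=\Lambda(0,0)\zeta$. Under zero-state detectability, $\zeta(t)\to0$ as $t\to\infty$, so $\zeta$ lies in the stable subspace of $\Lambda(0,0)$. Being bounded for $t\le0$, it is zero. Thus $x^\circ=\phil(\phi(0),0)=0$, and $x\to0$.

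Conversely, let $x(\cdot)$ be a solution of \eqref{sys} with $u\equiv0$ and $y\equiv0$. Start the observer with $\xi(0)=\phi(0)$, $\vartheta(0)=0$ and $\hat y(0)=0$. These three states stay constant, with $\be\equiv0$, $a\equiv0$ and $\hat x\equiv0$. So $x(\cdot)$ is part of a closed-loop solution. If all of these satisfy $x\to0$, the system is zero-state detectable.
\end{proof}

\subsection{The converse}

We now show that, without {\bf A2}, regulation may be impossible by any means. As in \cite{Sontag}, we place no restriction on the memory of the controller. A {\em causal controller} assigns to each initial state $x_0$ a locally bounded measurable input $u_{x_0}$ on $[0,\infty)$, subject to one rule:
\begin{quote}
if the input $u_{x_0}$ produces the same output on $[0,t]$ from $x_0$ and from $\bar x_0$, then $u_{\bar x_0}=u_{x_0}$ on $[0,t]$.
\end{quote}
Any deterministic output feedback with a fixed initialization and unique, complete closed-loop solutions obeys this rule. It may be time-varying, hybrid or infinite-dimensional. The controller {\em regulates} the system if $x\to0$ from every initial state.

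\begin{lemma}
\label{lem1}\rm
Consider a forward complete system with state $x=\col(z,y)$ and output $y$, in which $\dot z=\Lambda z+B(u)$ with $\Lambda$ constant. Fix $y(0)$, times $0\le t_1<t_2<\cdots$ and numbers $C_i>0$. Call a solution {\em $j$-hidden} if $|z(t_i)|>C_i$ for $1\le i\le j$. Suppose that, for each $j\ge0$, any two $j$-hidden solutions with the same input have the same output on $[0,t_{j+1}]$. Then, for each causal controller, there are vectors $\zeta_i$ such that the closed-loop solution is $j$-hidden for all $j$ whenever
\begin{equation}
\label{hidden}
|e^{\Lambda t_i}z(0)-\zeta_i|>C_i\qquad\text{for all }i\ge1 .
\end{equation}
\end{lemma}

\begin{proof}
Let $H_j$ be the set of $z(0)$ whose closed-loop solution is $j$-hidden, so that $H_0$ is the whole space. We show by induction that all points of $H_j$ receive the same input on $[0,t_{j+1}]$.

Take $z_a,z_b\in H_j$ and apply the input of $z_a$ to both. The two solutions are $j$-hidden. For $j=0$ this is vacuous, and for $j\ge1$ it holds because the inputs of $z_a$ and $z_b$ agree on $[0,t_j]$. So the outputs agree on $[0,t_{j+1}]$, and causality completes the induction.

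Therefore $z(t_{j+1})=e^{\Lambda t_{j+1}}z(0)-\zeta_{j+1}$ on $H_j$, for one vector $\zeta_{j+1}$, chosen arbitrarily if $H_j$ is empty. A point satisfying \eqref{hidden} then belongs to $H_1,H_2,\dots$ in turn.
\end{proof}

In the constructions below, $\beta(a):=\sigma(1-a)/\sigma(1)$. This function is smooth, satisfies $\beta(0)=1$, decreases strictly on $[0,1]$ and vanishes on $[1,\infty)$.

\begin{proposition}
\label{pro4}\rm
Let $\Lambda\in\rea^{q\times q}$ be such that $e^{\Lambda t}$ is unbounded on $t\ge0$. There is a smooth, forward complete system that satisfies {\bf A1} with this $\Lambda$, and for which the following facts hold.
\begin{itemize}
\item[\bf F1] It has a linear admissible stabilizer.
\item[\bf F2] It is zero-state detectable, and any two distinct states are distinguished by some input.
\item[\bf F3] Under every causal controller, the output is unbounded for some initial states.
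\end{itemize}
\end{proposition}

\begin{proof}
Let $C:=e^{5|\Lambda|}(1+\sqrt{5e^5})$. Choose a unit vector $v$ and positive times $t_j$ with
$$
t_{j+1}\ge t_j+5,\qquad|e^{\Lambda t_j}v|\ge2^{j+1}C,\qquad j\ge1 .
$$
Let $g:\rea\to[0,2]$ be smooth, equal to $2$ on each $[t_j+1,t_j+4]$ and zero outside $\bigcup_j(t_j,t_j+5)$. With $z,u\in\rea^q$ and $y\in\rea^3$, consider
\begin{equation}
\label{cex}
\begin{aligned}
\dot z&=\Lambda z+u,\\
\dot y_1&=-y_1+|u|^2,\\
\dot y_2&=1-b(y_3)(1+y_2),\\
\dot y_3&=-y_3+4-4\beta(|z|^2+y_1^2)\,b\big(y_3-2-g(y_2)\big).
\end{aligned}
\end{equation}
Here $y_2$ is a timer that opens a short-range sensor at sparse times, $y_1$ disables the sensor after a large control effort, and $y_3$ keeps it open after a detection. The system is forward complete, and {\bf A1} holds with $\phi(x)=z$ and $\Psi(x)=x$.

[Proof of {\bf F1}] Take $k(x)=-(\Lambda+I)z$. The linearization of the closed loop at the origin is $\dot x=-x$. It remains to show that every $w=\col(z,y)$ as in {\bf A4} is bounded, and tends to zero if $T=\infty$. The case $d_1=d_2=0$ then gives global asymptotic stability.

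We have $\dot z=-z+o(1)$, so $z$ is bounded. The other right-hand sides grow at most linearly in $y$, which settles the case $T<\infty$. Let $T=\infty$. Then $z\to0$, $y_1\to0$, $\limsup y_3\le4$, and
$$
\dot y_2=1-b(\check y_3)(1+\check y_2)+o(1),\qquad\dot y_3=-y_3+4-4b\big(\check y_3-2-g(\check y_2)\big)+o(1),
$$
where $\check y=y+o(1)$.

Suppose that $y_3>5/2$ for all large $t$. Then $\dot y_2=1+o(1)$. So there are arbitrarily late intervals of length $2$ on which $g(\check y_2)=2$ and $\check y_3\le5$. On them $\dot y_3=-y_3+o(1)$, and $y_3$ falls below $5e^{-2}+o(1)$, a contradiction.

Hence $y_3\le5/2$ at arbitrarily late times. For large $t$ we have $\dot y_3=-y_3+o(1)$ as long as $y_3\le11/4$. So $y_3$ eventually stays below this level and tends to zero. Then $\dot y_2=-y_2+o(1)$, and $y_2\to0$.

[Proof of {\bf F2}] If $u\equiv0$ and $y\equiv0$, the last equation of \eqref{cex} gives $\beta(|z|^2)=1$, so $z\equiv0$. Next, take two states with the same $y(0)$ and $z_a(0)\ne z_b(0)$. Steer $z_a$ to zero in finite time and then apply $u=0$. By {\bf F1}, the output of the first solution tends to zero. If the two outputs were equal, then $\beta(|z_b|^2+y_1^2)=\beta(y_1^2)$ for large $t$, and $z_b=0$. This is impossible, since $z_b-z_a=e^{\Lambda t}(z_b(0)-z_a(0))\neq0$.

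[Proof of {\bf F3}] Fix $y(0)=\col(0,0,4)$. The signal $y_1$ depends only on the input. By uniqueness, $y_2(t)=t$ and $y_3(t)=4$ for as long as
$$
\beta\big(|z(t)|^2+y_1^2(t)\big)\,b(2-g(t))=0 .
$$
If this product is nonzero at time $t$, then $t\in(t_i,t_i+5)$ for some $i$, $|z(t)|<1$ and $y_1(t)<1$. In that case $\int_{t_i}^t|u|^2\le e^5$ and $\int_{t_i}^t|u|\le\sqrt{5e^5}$, which implies $|z(t_i)|\le C$. Thus, with $C_i=C$, every $j$-hidden solution has $y_2=t$ and $y_3=4$ on $[0,t_{j+1}]$, and Lemma \ref{lem1} applies.

On any line parallel to $v$, the $i$-th condition in \eqref{hidden} fails on an interval of length at most $2C/|e^{\Lambda t_i}v|\le2^{-i}$. So \eqref{hidden} holds on the whole line except for a set of length at most one. For all these initial states, $y_2(t)=t$ for all $t\ge0$.
\end{proof}

The two preceding propositions combine into the main result of the paper.

\begin{corollary}
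\label{cor1}\rm
Let $\Lambda\in\rea^{q\times q}$. Denote by $\Sigma(\Lambda)$ the class of smooth, zero-state detectable systems \eqref{sys} that satisfy {\bf A1} with this constant matrix and have an admissible stabilizer. The following statements are equivalent.
\begin{itemize}
\item[(a)] $e^{\Lambda t}$ is bounded on $t\ge0$.
\item[(b)] Each system in $\Sigma(\Lambda)$ has a smooth observer \eqref{dynobs}, with a fixed initial state, such that for {\em every} admissible stabilizer $k$ and every $x(0)$, the control $u=k(\hat x)$ keeps $(x,\chi)$ bounded and gives $x\to0$.
\item[(c)] Each system in $\Sigma(\Lambda)$ is regulated by some causal controller.
\end{itemize}
\end{corollary}

\begin{proof}
Statement (a) is {\bf A2}, so it implies (b) by Proposition \ref{pro3}. The closed loop in (b) has unique and complete solutions, so it defines a causal controller, which gives (c). If (a) fails, Proposition \ref{pro4} contradicts (c).
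\end{proof}

\subsection{Remarks}

\noindent{\bf R5}\quad In \cite{YOZ} the plant trajectories are assumed bounded. In that setting Proposition \ref{pro3}(i) applies and {\bf A4} is not needed.\\

\noindent{\bf R6}\quad Convergence cannot be improved to Lyapunov asymptotic stability under our assumptions. The system $\dot x=u$, $y=x^2$ belongs to $\Sigma(0)$, and no continuous time-invariant dynamic output feedback stabilizes it asymptotically \cite{Coron}. Where they apply, the results of \cite{SBASG,BGSS,ABGSS} give this stronger property.\\

\noindent{\bf R7}\quad The classical obstructions to global output feedback in \cite{MPD} rest on finite escape times. The one in Proposition \ref{pro4} is different: the uncertainty in $z$ spreads faster than any input can explore it. Corollary \ref{cor1} is a statement about the whole class $\Sigma(\Lambda)$. Particular systems with unstable $\Lambda$, such as the linear ones, can of course be regulated.

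\section{Examples}
\label{sec5}

\subsection{Assumption {\bf A4} cannot be removed}

\begin{proposition}
\label{pro5}\rm
Let $z,u\in\rea^2$ and $y\in\rea$, with $\tanh$ acting componentwise. The system
\begin{equation}
\label{cex2}
\dot z=\tanh u,\qquad\dot y=1-\beta\big(|z|^2e^{2y}\big)(1+y)
\end{equation}
is forward complete and zero-state detectable, and satisfies {\bf A1} and {\bf A2} with $\Lambda=0$. The feedback $u=-2z$ makes the origin globally asymptotically stable. Yet, under every causal controller, $y(0)=0$ leads to $y(t)=t$ for all $z(0)$ outside a set of finite area.
\end{proposition}

\begin{proof}
Forward completeness, {\bf A1} and {\bf A2} are clear, and $y\equiv0$ forces $z\equiv0$. Under $u=-2z$ we have $|z(t)|=O(e^{-2t})$ and $y(t)\le|y(0)|+t$. Hence $\beta(|z|^2e^{2y})\to1$ and $y\to0$. The linearization at the origin is Hurwitz, which proves global asymptotic stability.

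Now fix $y(0)=0$. For any input, $y(t)=t$ as long as $|z(t)|\ge e^{-t}$. Take $t_i=\ln i$ and $C_i=3/i$. Since $|\dot z|\le\sqrt2$ and $t_{i+1}-t_i\le1/i$, the inequality $|z(t_i)|>C_i$ implies $|z(t)|>1/i\ge e^{-t}$ on $[t_i,t_{i+1}]$. So Lemma \ref{lem1} applies. Condition \eqref{hidden} excludes discs of total area at most $9\pi\sum_ii^{-2}<\infty$.
\end{proof}

\subsection{Linear dynamics with an arbitrary sensor}

Consider
$$
\dot x=Ax+B_0u,\qquad y=h(x),
$$
where $e^{At}$ is bounded on $t\ge0$, $A+B_0K$ is Hurwitz, and $h$ is {\em any} smooth mapping with $h(0)=0$. Assumptions {\bf A1} and {\bf A2} hold with $\phi(x)=x$, and $k(x)=Kx$ is admissible by {\bf R2}. By Proposition \ref{pro3}, the unmodified feedback $u=K\hat x$ gives $x\to0$ from all initial conditions if and only if
$$
h(e^{At}x_0)=0\ \text{ for all }t\ge0\quad\Longrightarrow\quad e^{At}x_0\to0 .
$$
This covers homing from range measurements, $\dot x=u$, $y=|x|^2$. It also covers harmonic oscillators with a radially symmetric output, the type of system studied in \cite{BGSS}, whenever $h$ is smooth and vanishes only at the origin. The sensor may even be constant outside an arbitrarily small ball.

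The choice of estimator matters. For $\dot x=u$, $y=x^2$ and $u=-\hat x$, the PEBO with a gradient estimator gives $\dot{\hat x}=-\hat x+2\hat x(y-\hat x^2)$. Every point $(x,\hat x)=(x_0,0)$ is then an equilibrium of the loop.

\subsection{Tracking without identification}

Let $z=\col(z_L,z_P)$ be unmeasured, $y=\col(y_1,y_2)$, and
$$
\dot z_L=\Lambda_Lz_L+B_L(y_1),\qquad\dot z_P=0,\qquad\dot y_1=G_0(z,y_1)+u_1,\qquad\dot y_2=-y_2+u_2,
$$
with $\Lambda_L$ Hurwitz and $B_L$, $G_0$ arbitrary smooth mappings. The last equation is a reference model. Take
$$
k(x,r)=\col\big(-G_0(z,y_1)-y_1+r,\ r\big).
$$
Then {\bf A3} holds with $\mathcal A=\{y_1=y_2\}$. In \eqref{pert}, each output block of $w$ satisfies $\dot w_{y_i}=-w_{y_i}+r+o(1)$, the $z_L$ block is a stable filter with bounded input, and the $z_P$ block is constant. So {\bf A4} holds.

By Proposition \ref{pro3}, all signals are bounded and $y_1-y_2\to0$ for every bounded, uniformly continuous $r$. This remains true when $z_P$ is not identifiable, which is self-tuning in the sense of model reference adaptive control, as asked in \cite{YOZ}.

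\section{Concluding Remarks}
\label{sec6}

The structure behind the [KKL+PEB] observer is enough for output feedback without excitation. One smooth observer serves all feedbacks that keep solutions bounded under vanishing perturbations, and zero-state detectability turns output convergence into state convergence. Among constant matrices $\Lambda$, Lyapunov stability is necessary and sufficient for this to hold throughout the class.

These are existence results. The estimator performs an exhaustive search, we prove no convergence rate, and we make no claim under measurement noise or model error. Three questions remain open.
\begin{itemize}
\item Which regressions admit a self-tuning estimator with a useful transient bound and tolerance to persistent noise?
\item The counterexample \eqref{cex} has unbounded trajectories. Which matrices $\Lambda$ allow self-tuning when the plant state is bounded for all inputs?
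\item Does a finite-dimensional self-tuning observer exist when the linear part in {\bf A1} is replaced by a nonlinear nonexpansive one?
\end{itemize}

\end{document}
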